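# An approximation scheme for clique partitioning with value-monotone submodular cost on interval and circular arc graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nodes of a graph are to be split into cliques of at most $B$ nodes so that the values of the cliques under a set function $f$ have minimum sum. For value-monotone submodular $f$, Correa and Megow showed that an $\alpha$-approximation for $B=\infty$ yields an $(\alpha+1)$-approximation for every $B$, and they derived a factor 2 for interval and circular arc graphs. On these graphs we improve the factor to $1+\varepsilon$, for every fixed $\varepsilon>0$, for the same cost functions and with $B$ part of the input. On arbitrary graphs we sharpen $\alpha+1$ to $\alpha+1-\alpha/B$, and we obtain $\alpha+2+\varepsilon$ for the larger class of value-polymatroidal functions. Unless $\mathcal P=\mathcal{NP}$, the approximation scheme extends neither to this larger class nor to split graphs.

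*Keywords:* partition into cliques, submodular functions, cardinality constraint, max-batching, approximation scheme

## 1. Introduction

An instance of $\mathrm{PCliq}(G,f,B)$ consists of a graph $G=(V,E)$ on $n$ nodes, an oracle for a function $f\colon 2^V\to\mathbb R_+$, and a positive integer $B$. We call a clique with at most $B$ nodes a *batch*. We look for a partition of $V$ into batches $S_1,\dots,S_\ell$ that minimizes $\sum_i f(S_i)$.

The problem contains the coloring of the complement graph, so good approximations require restrictions on $G$. Interval graphs are a natural case: they model jobs that may be processed together when their intervals overlap. On these graphs the problem is polynomial for unit costs [1,2]. For the max-function $f(S)=\max_{v\in S}w(v)$, Nonner [3] proved that it is $\mathcal{NP}$-hard and gave a polynomial-time approximation scheme (PTAS) for *fixed* $B$. For the max-function and fixed $B$, a reduction to set cover gives the factor $1+\frac12+\dots+\frac1B$ on all graphs [4].

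Gijswijt, Jost, and Queyranne [5] introduced *value-polymatroidal* functions and solved the case $B=\infty$ on interval graphs exactly. Correa and Megow [6] studied finite $B$ for the subclass of *value-monotone submodular* functions. Their main theorem [6, Theorem 7] turns an $\alpha$-approximation for $\mathrm{PCliq}(G,f,\infty)$ into an $(\alpha+1)$-approximation for $\mathrm{PCliq}(G,f,B)$. Its application to the whole function class is the factor 2 for interval and circular arc graphs [6, Corollary 8]. They also gave a PTAS for the max-function on proper interval graphs. To our knowledge, 2 has remained the best factor on interval graphs when $B$ is part of the input, even for the max-function.

**Our results.** Our main result, Theorem 7, is a deterministic PTAS on interval and circular arc graphs, for all value-monotone submodular functions and arbitrary $B$. On these graphs the cardinality bound therefore adds $\varepsilon$ to the ratio instead of 1. The result covers the settings of both approximation schemes above, and by [3] an exact polynomial algorithm would imply $\mathcal P=\mathcal{NP}$. The exponent of the running time grows very quickly with $1/\varepsilon$, so the scheme is of theoretical interest.

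For arbitrary graphs our gains are smaller (Theorem 6). We show that the algorithm of [6] has ratio $\alpha+1-\alpha/B$. We also give a different splitting rule with ratio $\alpha+2+\varepsilon$ for all value-polymatroidal functions, a class that [6] does not cover.

Finally, Theorem 12 shows that, unless $\mathcal P=\mathcal{NP}$, there is no PTAS for value-polymatroidal functions on interval graphs, nor for the max-function on split graphs.

We use several known techniques:

- averaging over cutting positions, as in Haimovich and Rinnooy Kan [7];
- shifting [8], which Nonner [3] applied to the weights of the max-function;
- partial enumeration [9] and dynamic programming with rounded values [10];
- the rounding argument of Bárány and Grinberg [11].

The new ingredients are a separation of cost scales that works for oracle functions, and a description of free room in a batch by a constant number of slot types, independent of $B$.

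**Outline.** Section 2 collects properties of the cost functions. Section 3 treats general graphs, and Section 4 develops the approximation scheme. Section 5 contains the hardness results.

## 2. Value-monotone and value-polymatroidal functions

### 2.1. Definitions

Throughout, $f$ is non-decreasing and submodular with $f(\emptyset)=0$. Its values are rationals of polynomial encoding length. We write $f(u\mid A)=f(A+u)-f(A)$. Consider the following conditions, for all $A,C\subseteq V$ with $f(A)\ge f(C)$ and all $u,v\notin A\cup C$:

- (P) $f(u\mid A)\le f(u\mid C)$;
- (E1) $f(A+u)+f(C+v)\le f(A+v)+f(C+u)$ whenever $f(u)\ge f(v)$;
- (E2) $f(A+u)\ge f(C+u)$.

The function is *value-polymatroidal* if it satisfies (P), and *value-monotone submodular* if it satisfies all three. In [6], (P) is the case $v=\emptyset$ of (E1). Note that the inequality in (P) is trivially true for $u\in A$. Examples of value-monotone submodular functions are the max-function, the probabilistic cost function, and non-decreasing concave functions of a weight sum [6].

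Let $\mathrm{Opt}(U)$ be the minimum cost of a partition of $U\subseteq V$ into batches, and let $\mathrm{Opt}=\mathrm{Opt}(V)$. Nodes of value zero can be made singletons at no cost, so we assume $f(v)>0$ for all $v$. We also assume $B\le n$.

The *Greedy algorithm* sorts a clique by non-increasing $f(v)$ and cuts the list after every $B$ nodes.

**Theorem 1** ([6, Proposition 3 and Theorem 6]). *Let $f$ be value-monotone submodular.*

*(i) If there is an injection $\pi\colon C\to A$ with $f(v)\le f(\pi(v))$ for all $v\in C$, then $f(C)\le f(A)$.*

*(ii) Greedy is optimal on complete graphs.*

### 2.2. Basic properties

In this subsection $f$ is value-polymatroidal. The first lemma bounds the cost of regrouping nodes that come from cheap sets.

**Lemma 2.** *Consider a family of disjoint sets. Let $S(v)$ be the set containing $v$, let $d(v)=f(v\mid S(v)-v)$, and let $d(X)=\sum_{v\in X}d(v)$.*

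*(i) Deleting $X$ from the sets lowers their total cost by at least $d(X)$.*

*(ii) If $t\ge0$ and $f(S(v))\le t$ for all $v\in X$, then $f(X)\le t+d(X)$.*

**Proof.** Part (i) follows from submodularity by deleting one node at a time. For (ii), assume $X\ne\emptyset$ and let $R$ be a most expensive set among the $S(v)$, $v\in X$. By (P), $f(v\mid R)\le d(v)$ for all $v\in X$. Hence $f(X)\le f(R)+\sum_{v\in X}f(v\mid R)\le t+d(X)$. □

**Lemma 3.** *Given $W\subseteq V$, $t\ge0$ and $\delta>0$, one can find with $n^{O(1+t/\delta)}$ operations a set $R\subseteq W$ such that $f(R)\le t+\delta$, and $f(R)\ge f(A)$ for every $A\subseteq W$ with $f(A)\le t$.*

**Proof.** Enumerate all $C\subseteq W$ with $|C|\le t/\delta$ and $f(C)\le t$. Add to $C$ the nodes of $W_C=\{v\in W: f(v\mid C)\le\delta\}$ one by one, until the value exceeds $t$ or no node is left. By submodularity the result has value at most $t+\delta$. Let $R$ be the most expensive result.

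Now let $A\subseteq W$ with $f(A)\le t$. Grow a set $C\subseteq A$ from $\emptyset$ by adding nodes of marginal value greater than $\delta$ as long as possible. This $C$ is enumerated, and $A\subseteq W_C$. Its run ends with a value above $t$ or with a superset of $A$. □

Next we attach to every node a number that estimates the cost of a full batch of similar nodes.

**Lemma 4.** *For fixed rational $\gamma\in(0,1]$, one can compute in polynomial time numbers $\tau_v>0$ such that every set $S$ with $1\le|S|\le B$ satisfies*
$$\frac1B\sum_{v\in S}\tau_v\;\le\; f(S)\;\le\;(1+\gamma)(2+\gamma)\max_{v\in S}\tau_v .$$

**Proof.** For an integer power $t$ of $1+\gamma$, let $R_t$ be the set of Lemma 3 for $W=V$ and $\delta=\gamma t$. Let $\tau_v$ be the largest such $t$ with $f(v\mid R_t)>t/B$. This inequality fails for $t\ge Bf(V)$. It holds when $(1+\gamma)t<\min_u f(u)$, because then $R_t=\emptyset$. So $\tau_v$ exists, and only polynomially many $t$ must be tested.

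For $t=(1+\gamma)\max_{v\in S}\tau_v$ we have $f(S)\le f(R_t)+\sum_{v\in S}f(v\mid R_t)\le(2+\gamma)t$. This is the upper bound.

For the lower bound, list $S$ as $v_1,v_2,\dots$ by non-decreasing $\tau$, and put $x_i=f(\{v_1,\dots,v_i\})$. Let $j$ be the last index with $x_{j-1}>\tau_{v_j}$, or $j=0$ if there is none. Then $\sum_{i\le j}\tau_{v_i}/B\le x_j$. For $i>j$ and $t=\tau_{v_i}$ we have $x_{i-1}\le t$, and thus $x_{i-1}\le f(R_t)$. By (P), $x_i-x_{i-1}\ge f(v_i\mid R_t)>\tau_{v_i}/B$. Summing these inequalities gives the claim. □

## 3. General graphs

The following lemma is also needed in Section 4. Its proof adapts the averaging argument of [7].

**Lemma 5.** *Let $f$ be value-monotone submodular, and let $Y\subseteq V$ be partitioned into cliques $K_1,\dots,K_r$. Apply Greedy to each $K_i$, and let $F_i$ be the first batch it forms. The total cost is at most $\mathrm{Opt}(Y)+(1-1/B)\sum_i f(F_i)$.*

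**Proof.** Sort $Y$ as $v_1,v_2,\dots$ by non-increasing value, consistently with the orders used by Greedy. Let $y(v_j)=f(\{v_j,\dots,v_{j+B-1}\})/B$, where indices beyond $|Y|$ are omitted. By Theorem 1(i), $y(v_j)$ is non-increasing in $j$. Hence $y(Y)\le\sum_{k\ge0}B\,y(v_{kB+1})$. The right side is the cost of Greedy on the complete graph on $Y$, so $y(Y)\le\mathrm{Opt}(Y)$ by Theorem 1(ii).

For $s\in\{1,\dots,B\}$, cut the sorted clique $K_i$ after $s$ nodes and then after every further $B$ nodes. By Theorem 1(i), a piece that starts with $v$ costs at most $B\,y(v)$. Every node except the first starts a piece for exactly one $s$. For the first piece we use this bound when $s=B$, and the bound $f(F_i)$ otherwise. The average cost over all $s$ is thus at most $y(K_i)+(1-1/B)f(F_i)$. By Theorem 1(ii), Greedy does at least as well. □

**Theorem 6.** *Given an $\alpha$-approximate solution of $\mathrm{PCliq}(G,f,\infty)$, one can compute in polynomial time a solution of $\mathrm{PCliq}(G,f,B)$ with approximation ratio*

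*(i) $\alpha+1-\alpha/B$, if $f$ is value-monotone submodular;*

*(ii) $\alpha+2+\varepsilon$, for any fixed $\varepsilon>0$, if $f$ is value-polymatroidal.*

**Proof.** The given cliques satisfy $\sum_i f(K_i)\le\alpha\,\mathrm{Opt}$. So (i) follows from Lemma 5 and $f(F_i)\le f(K_i)$.

For (ii), apply Lemma 4 with $(1+\gamma)(2+\gamma)\le2+\varepsilon$. Sort each $K_i$ by non-increasing $\tau$ and cut it after every $B$ nodes. The first piece costs at most $f(K_i)$. Each later piece costs at most $2+\varepsilon$ times the average of $\tau$ over the $B$ nodes of the preceding piece. The later pieces therefore cost at most $(2+\varepsilon)\sum_v\tau_v/B$ in total. Lemma 4, applied to the batches of an optimal solution, gives $\sum_v\tau_v/B\le\mathrm{Opt}$. □

## 4. Interval and circular arc graphs

**Theorem 7.** *For every fixed $\varepsilon>0$ there is a deterministic polynomial-time $(1+\varepsilon)$-approximation for $\mathrm{PCliq}(G,f,B)$, with $B$ part of the input, in each of the following cases:*

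*(a) $G$ is a circular arc graph and $f$ is value-monotone submodular;*

*(b) $G$ is an interval graph and $f$ is value-polymatroidal and satisfies (E2).*

We assume (a) or (b) throughout this section. We identify the nodes with closed arcs of a circle, with $2n$ distinct endpoints. Such a model can be computed efficiently [12]. Fix a point $o$ that is not an endpoint, and read the circle from left to right starting at $o$. In case (b) we choose the model so that no arc contains $o$.

A clique whose arcs all avoid some point has a common point. Other cliques need not have one, and they are allowed as batches too.

A point set $P$ *pierces* $U\subseteq V$ if every arc of $U$ contains a point of $P$. Assigning each arc to such a point shows:

> (∗) If $P$ pierces $U$, then $U$ can be partitioned into at most $|P|+|U|/B$ batches, each with a common point in $P$.

In Section 4.1 we split the instance into classes in which an additive error proportional to this number is affordable. Sections 4.2 and 4.3 achieve such an error.

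### 4.1. Separating the cost scales

**Lemma 8.** *Fix an integer $k\ge2$ and let $\rho=k^{2k}$. One can compute in polynomial time $k$ partitions of $V$ into classes $V_j$, each class with a piercing set $P_j$ and a number $\theta_j>0$, such that the following holds with $N_j=|P_j|+|V_j|/B$.*

*(i) In each partition, every batch contained in $V_j$ costs at most $7\rho\theta_j$.*

*(ii) In each partition, $\sum_j\theta_jN_j\le15\,\mathrm{Opt}$.*

*(iii) In at least one partition, $\sum_j\mathrm{Opt}(V_j)\le(1+30/k)\,\mathrm{Opt}$.*

**Proof.** Compute $\tau$ by Lemma 4 with $\gamma=1$, so that $f(S)\le6\max_{v\in S}\tau_v$ for every batch $S$. For each shift $s\in\{0,\dots,k-1\}$ put $\theta_j=k^{2s}\rho^j$, $j\in\mathbb Z$. Let $J$ be the largest index with $\theta_J\le f(V)$, and run Algorithm 1.

> **Algorithm 1: Forming the classes.** For $j=J,J-1,\dots$, until every node is classified:
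>
> 1. Let $H_j$ be the set of unclassified nodes with $\tau_v>\theta_j$. Set $P_j=\{o\}$ and $p=o$.
> 2. While there is a clique $Q\subseteq H_j$ with $f(Q)>\theta_j$ whose arcs avoid $o$ and lie strictly to the right of $p$, choose one whose rightmost endpoint $p'$ is as far left as possible. Call $Q$ a *witness*, add $p'$ and a common point of $Q$ to $P_j$, and set $p=p'$.
> 3. Let $V_j$ consist of the arcs of $H_j$ that contain a point of $P_j$.

For Step 2 it suffices to evaluate $f$, for each pair of endpoints $q,p'$, on the arcs of $H_j$ that contain $q$ and lie in $(p,p']$.

A clique in $H_j\setminus V_j$ lies strictly between two successive values of $p$, or after the last one. By Step 2 its value is at most $\theta_j$. In particular, no node is left once $\theta_j$ is smaller than all $\tau_v$ and all $f(v)$. So there are polynomially many rounds.

(i) For $j=J$ we have $f(V)<\rho\theta_J$. For $j<J$, a batch in $V_j$ consists of a clique in $H_{j+1}\setminus V_{j+1}$ and of nodes with $\tau_v\le\theta_{j+1}$. It costs at most $\theta_{j+1}+6\theta_{j+1}=7\rho\theta_j$.

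(ii) Fix an optimal solution, and define $S(v)$ and $d$ as in Lemma 2. Then $d(V)\le\mathrm{Opt}$. Consider a witness $Q$ of round $j$.

If $Q$ meets an optimal batch $S$ with $f(S)>\theta_j/2$, charge $\theta_j$ to $S$. Arcs from different witnesses of one round are disjoint, so $S$ is charged at most once per round. Its total charge is a geometric sum of at most $4f(S)$.

Otherwise Lemma 2(ii) gives $\theta_j<f(Q)\le\theta_j/2+d(Q)$, that is, $\theta_j<2d(Q)$. Since $Q\subseteq V_j$, the witnesses of all rounds are pairwise disjoint. Combining both cases, the sum of $\theta_j$ over all witnesses is at most $6\,\mathrm{Opt}$.

Each witness contributes at most two points. The point $o$ contributes $\sum_{j\le J}\theta_j\le2f(V)\le2\,\mathrm{Opt}$. Finally, $\sum_j\theta_j|V_j|/B\le\sum_v\tau_v/B\le\mathrm{Opt}$. The total is at most $15\,\mathrm{Opt}$.

(iii) Call an optimal batch $S$ *critical* if $\theta_j/k<f(S)\le k\theta_j$ for some $j\in\mathbb Z$. Each batch is critical for exactly one shift. Choose a shift whose critical batches cost at most $\mathrm{Opt}/k$ in total. We transform the optimal solution so that every batch lies in one class.

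Let $X_j=\{v\in V_j: f(S(v))\le\theta_j/k\}$. Delete all sets $X_j$ from the optimal batches, and partition each $X_j$ into at most $N_j$ new batches by (∗). By Lemma 2, the deletion saves at least $\sum_jd(X_j)$, and the new batches cost at most $\sum_j\big(d(X_j)+\theta_jN_j/k\big)$. By (ii), the cost rises by at most $15\,\mathrm{Opt}/k$.

Let $S'$ be what remains of an optimal batch $S$, and let $i$ be the largest integer with $\theta_i<kf(S)$. Then $S'$ meets only classes $V_j$ with $j\le i$. Split $S'$ by class. The piece in $V_i$, if there is one, costs at most $f(S')$. For the other pieces we use (i).

- If $S$ is not critical, then $f(S)>k\theta_i$. The pieces with $j<i$ cost at most $14\theta_i\le14f(S)/k$ in total.
- If $S$ is critical, the piece in $V_{i-1}$ costs at most $f(S)$. Those with $j<i-1$ cost at most $14\theta_{i-1}\le14kf(S)/\rho\le14f(S)/k$ in total.

Hence the splitting raises the cost by at most another $15\,\mathrm{Opt}/k$. □

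### 4.2. Dynamic programming and rounding

The first tool handles node sets that need only a constant number of batches. A *$\kappa$-split* of $W\subseteq V$ is a partition $(A_1,\dots,A_\kappa)$ of $W$ into batches, some of which may be empty.

**Lemma 9.** *Fix $\kappa\in\mathbb N$ and $\xi>0$, and suppose that every batch in $W$ costs at most 1. One can compute in polynomial time a list of $\kappa$-splits of $W$ with the following property. For every $\kappa$-split $(A_i)$, some listed split $(A_i')$ has $|A_i'|=|A_i|$ and $f(A_i')\le f(A_i)+\xi$ for all $i$.*

**Proof.** For $\beta\ge0$ and $v\notin A\cup A'$ we have
$$f(A')\le f(A)+\beta\quad\Longrightarrow\quad f(A'+v)\le f(A+v)+\beta. \tag{1}$$
This follows from (P) if $f(A')\ge f(A)$, and from (E2) otherwise.

An arc avoiding $o$ is an interval $[l,r]$. An arc containing $o$ is the complement of a *gap* $(l,r)$. We process the arcs by increasing $l$. A new arc containing $o$ meets all earlier arcs. A new interval $[l,r]$ meets an earlier interval $[l',r']$ if and only if $l\le r'$. It meets an earlier arc with gap $(l',r')$ if and only if $r\ge r'$.

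The *signature* of a batch $A$ has four entries: $|A|$, the leftmost right end of its intervals, the rightmost right end of its gaps, and $\lfloor nf(A)/\xi\rfloor$. The first three entries determine whether the next arc can be added, and how these three entries then change.

In each step, extend every stored split in all feasible ways, and keep one split for each $\kappa$-tuple of signatures. There are polynomially many such tuples.

Fix a split of $W$ and restrict it to the first $j$ arcs. By induction on $j$, some stored split agrees with it in the first three entries of all signatures and exceeds each of its values by at most $j\xi/n$. Indeed, by (1), adding the next arc in the same position preserves the bound on the excess. Passing to the stored representative adds at most $\xi/n$. □

The second tool is the argument of Bárány and Grinberg [11], with prices added.

**Lemma 10.** *Consider a sequence of units, each with a list of options. Every option has a price and a vector in $[0,\Delta]^D$. Given a convex combination of the options of each unit, one can choose one option per unit in polynomial time so that the total price does not increase and, for every prefix of the sequence, each coordinate of the vector sum changes by at most $D\Delta$.*

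**Proof.** Call a unit fractional if at least two of its options have positive weight. While there are more than $D$ fractional units, take the first $D+1$ and pick two such options in each. The $D+1$ difference vectors are linearly dependent. So we can shift weight within these pairs without changing the vector sum. Shift in a direction that does not increase the price, until some weight becomes zero. When at most $D$ fractional units remain, give each its cheapest option of positive weight.

The sum over a prefix stays unchanged while the prefix contains more than $D$ fractional units. Afterwards at most $D$ of its units change, each by at most $\Delta$ per coordinate. □

### 4.3. An additive approximation

**Lemma 11.** *Fix an integer $h\ge2$. Let $P$ pierce $U\subseteq V$, let $N=|P|+|U|/B$, and suppose that every batch in $U$ costs at most 1. One can compute in polynomial time a partition of $U$ into batches of total cost at most $\mathrm{Opt}(U)+39N/h$.*

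**Proof.** Put $\xi=1/h^2$, $D=(h^2+1)(h^4+1)$ and $M=D^2h^3$.

*Step 1: Blocks.* By (∗), partition $U$ into batches $C_1,\dots,C_m$, $m\le N$, with common points $z_1\le\dots\le z_m$. In particular, $\mathrm{Opt}(U)\le N$. Let $Z_i=\{z_\ell: M^i\text{ divides }\ell\}$. These sets are nested, and $|Z_i|\le N/M^i$. Choose $i\in\{1,\dots,h\}$ such that at most $|U|/h$ arcs of $U$ meet $Z_i$ but not $Z_{i+1}$. Put
$$L=M^i,\qquad \kappa=2h^2L,\qquad Z=Z_{i+1}.$$
Both $L$ and $\kappa$ are bounded in terms of $h$.

The *blocks* are the components of the circle minus $Z_i$. An arc of $U$ is *long* if it meets $Z$, *medium* if it meets $Z_i$ but not $Z$, and *local* otherwise. Each local arc lies in one block. The indices $\ell$ with $z_\ell$ in a given block are cyclically consecutive, and none is divisible by $L$. Hence the local arcs of a block are covered by at most $2L$ of the batches $C_\ell$.

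By (∗), we serve the medium arcs separately at cost at most $|Z_i|+|U|/(hB)\le2N/h$.

*Step 2: A structured solution.* We claim that the local and long arcs have a partition $\mathcal S$ into at most $4hN$ batches, of cost at most $\mathrm{Opt}(U)+4N/h$, such that

- (S1) the local arcs of each block lie in at most $\kappa$ batches;
- (S2) every batch consisting only of long arcs has a common point.

Start with an optimal solution for $U$ and delete the medium arcs. Dissolve all batches of cost at most $1/h$, and regroup their nodes into at most $N$ batches by (∗). By Lemma 2 the cost rises by at most $N/h$. At most $hN$ batches were not dissolved, so there are now at most $2hN$ batches.

The local arcs of a batch all lie in the same block. So at most $2hN/\kappa=N/(hL)$ blocks violate (S1). For each of them, move its local arcs into at most $2L\le\kappa$ new batches. This adds at most $2N/h$ batches, each of cost at most 1.

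In case (b), property (S2) is automatic. In case (a), let $Y$ be the union of the batches that now contain only long arcs. Divide $Y$ into at most $|Z|$ cliques, each with a common point in $Z$, and replace those batches by the result of Lemma 5. This adds at most $|Z|\le N/h$ to the cost and creates at most $|Z|+|Y|/B\le2N$ batches. It is the only use of (E1) in this section. Since $2h+2/h+2\le4h$, the claim follows.

If $Z_i=\emptyset$, all arcs are local and there is only one block. Then the cheapest split listed by Lemma 9 for $W=U$ costs at most $\mathrm{Opt}(U)+4N/h+4hN\xi=\mathrm{Opt}(U)+8N/h$, and we are done. From now on $Z_i\neq\emptyset$. Every nonempty batch of local arcs then has a common point inside its block.

*Step 3: Slots.* A *slot type* is a pair $(t,c)$ with
$$t\in\{0,\xi,2\xi,\dots,1\},\qquad c\in\Big\{0,\frac{\xi}{B},\frac{2\xi}{B},\dots,\frac1{\xi B}\Big\}.$$
There are $D$ types. For each long arc $v$ and each $t$, compute the set $R_{v,t}$ of Lemma 3 with $W=V-v$ and $\delta=\xi$. We say that $v$ *fits* $(t,c)$ if $f(v\mid R_{v,t})\le c$. For every set $A$ not containing $v$,
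$$f(A)\le t\ \text{ and }\ f(v\mid A)\le c\quad\Longrightarrow\quad v\text{ fits }(t,c), \tag{2}$$
$$v\text{ fits }(t,c)\quad\Longrightarrow\quad f(A+v)\le\max\{f(A),\,t+\xi\}+c. \tag{3}$$
Implication (2) follows from (P), as $f(R_{v,t})\ge f(A)$. For (3), use (P) if $f(A)\ge f(R_{v,t})$. Otherwise (E2) gives $f(A+v)\le f(R_{v,t}+v)\le t+\xi+c$.

A *frame* consists of a possibly empty batch $A$ of local arcs, a point common to these arcs, and at most $B-|A|$ slots, each with a type. Its *price* is computed as follows. Start with $x=f(A)$, go through the slots by non-decreasing $t$, and for each slot $(t,c)$ replace $x$ by $\max\{x,t+\xi\}+c$. The order among slots with equal $t$ does not affect the result.

Suppose that some slots of a frame are filled with distinct long arcs that fit them and contain the point of the frame. Then we obtain a batch, and by (3) its cost is at most the price.

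*Step 4: A linear program.* We create two kinds of *units*, each with a *location* and polynomially many *options*.

- For every block there is one unit, whose location is that block. An option consists of $\kappa$ frames. Their sets form a split listed by Lemma 9 for the local arcs of the block, and their slots are arbitrary. The point of each frame is fixed inside the block.
- For every arc endpoint there are $n$ units, whose location is that point. An option is a single frame at this point with $A=\emptyset$ and arbitrary slots.

For an option $\omega$, let $\mathrm{price}(\omega)$ be the total price of its frames and $a_\sigma(\omega)$ its number of slots of type $\sigma$. We use a variable $x_{e,\omega}$ for each option $\omega$ of each unit $e$. We use a variable $y_{v,e,\sigma}$ whenever the long arc $v$ fits $\sigma$ and *meets the location* of $e$. A variable $r_v$ allows $v$ to stay unassigned. All variables are non-negative. We solve

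$$\begin{aligned}
\min\ \ &\textstyle\sum_{e,\omega}\mathrm{price}(\omega)\,x_{e,\omega}\\
\text{s.t.}\ \ &\textstyle\sum_\omega x_{e,\omega}=1&&\text{for all }e,\\
&\textstyle\sum_v y_{v,e,\sigma}\le\sum_\omega a_\sigma(\omega)\,x_{e,\omega}&&\text{for all }e,\sigma,\\
&\textstyle\sum_{e,\sigma}y_{v,e,\sigma}+r_v=1&&\text{for all long }v,\\
&\textstyle\sum_v r_v\le 4BN/h .
\end{aligned}$$

We show that the optimum is at most $\mathrm{Opt}(U)+16N/h$. Consider a batch $S\in\mathcal S$ with local part $A$ and long arcs $v_1,\dots,v_q$. Put $g_j=f(A\cup\{v_1,\dots,v_j\})$, so $g_j\le1$.

Leave $v_j$ unassigned if $g_j-g_{j-1}>1/(\xi B)$. This affects at most $\xi B$ arcs per batch, hence at most $4BN/h$ arcs overall. For every other $v_j$ create a slot $(t_j,c_j)$. Here $t_j$ is $g_{j-1}$ rounded up to a multiple of $\xi$, and $c_j$ is $g_j-g_{j-1}$ rounded up to a multiple of $\xi/B$. By (2), $v_j$ fits this slot. The $t_j$ are non-decreasing.

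If $A=\emptyset$, then by (S2) the arcs of $S$ all contain some arc endpoint. We give the slots to an unused unit located there. Point units that remain unused take the frame without slots, of price 0.

If $A\ne\emptyset$, then every $v_j$ meets the block containing $A$, because $S$ is a clique. By (S1), the local parts in this block form a $\kappa$-split after padding with empty sets. Replace this split by its counterpart from Lemma 9. So $A$ becomes a set $A'$ of the same size with $f(A')\le g_0+\xi$, and we attach the slots to $A'$.

This defines a feasible integral solution. In the computation of the price of the frame for $S$, induction on $j$ shows that the value after the slots with index at most $j$ is at most $g_j+2\xi+j\xi/B$. So the price is at most $f(S)+3\xi$. The total price exceeds the cost of $\mathcal S$ by at most $3\xi\cdot4hN=12N/h$, as required.

*Step 5: Rounding.* Take an optimal solution $(x,y,r)$. Apply Lemma 10 with the vectors $(a_\sigma(\omega))_\sigma$ and $\Delta=\kappa B$, once to the block units and once to the point units, each ordered around the circle. The chosen frames contain every local arc exactly once, and their total price is at most $\mathrm{Opt}(U)+16N/h$.

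Let $\Gamma$ be a closed arc or the whole circle, and let $\sigma$ be a type. Let $\mu_\sigma(\Gamma)$ be the sum of $\sum_\omega a_\sigma(\omega)x_{e,\omega}$ over the units $e$ whose location *meets* $\Gamma$. Let $\nu_\sigma(\Gamma)$ be the number of chosen slots of type $\sigma$ in units whose location is *contained in* $\Gamma$.

At most two blocks meet $\Gamma$ without being contained in it. The units of each kind that are contained in $\Gamma$ are cyclically consecutive, so their vector sum is a signed sum of at most three prefix sums. Therefore
$$\mu_\sigma(\Gamma)\le\nu_\sigma(\Gamma)+2\kappa B+6D\kappa B\le\nu_\sigma(\Gamma)+8D\kappa B. \tag{4}$$

*Step 6: Assigning the long arcs.* Open $8D^2\kappa$ *spare batches* at every point of $Z$, each with $B$ places. However they are filled, they cost at most
$$8D^2\kappa|Z|\le\frac{16D^2h^2LN}{LM}=\frac{16N}{h}.$$
Form a bipartite graph as follows. A long arc $v$ is adjacent to a chosen slot if it fits the slot and contains the point of its frame. It is adjacent to a spare place if it contains the point of that spare batch.

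Let $Y$ be any set of long arcs, and let $b$ be the number of points of $Z$ that they cover. For each type $\sigma$, let $\mathcal C_\sigma$ be the set of components of the union of those arcs in $Y$ that fit $\sigma$. These components are disjoint, and each contains a long arc of $Y$. Hence $|\mathcal C_\sigma|\le b$. The constraints of the linear program and (4) give
$$|Y|-\frac{4BN}{h}\;\le\;\sum_{v\in Y}\sum_{e,\sigma}y_{v,e,\sigma}\;\le\;\sum_\sigma\sum_{\Gamma\in\mathcal C_\sigma}\mu_\sigma(\Gamma)\;\le\;\sum_\sigma\sum_{\Gamma\in\mathcal C_\sigma}\nu_\sigma(\Gamma)+8D^2\kappa Bb .$$

The slots counted on the right are distinct. Each is adjacent to $Y$, because its point lies on an arc of $Y$ that fits it. The last term is the number of spare places adjacent to $Y$. Thus every $Y$ has at least $|Y|-4BN/h$ neighbors.

By the deficiency form of Hall's theorem, a maximum matching misses at most $4BN/h$ long arcs. Fill the frames and spare batches according to this matching. By (∗), the missed arcs can be served at cost at most $|Z|+4N/h\le5N/h$.

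The frames, spare batches, missed arcs and medium arcs together cost at most $\mathrm{Opt}(U)+(16+16+5+2)N/h$. □

### 4.4. The approximation scheme

**Proof of Theorem 7.** Assume $\varepsilon\le1$. Let $k=\lceil60/\varepsilon\rceil$, $\rho=k^{2k}$ and $h=\lceil8190\rho/\varepsilon\rceil$. For each of the $k$ partitions of Lemma 8, apply Lemma 11 to every class $V_j$, with piercing set $P_j$ and cost function $f/(7\rho\theta_j)$. Lemma 8(i) provides the required bound on batch costs. Unite the solutions of the classes, and return the cheapest of the $k$ results.

For the partition in Lemma 8(iii), the cost is at most
$$\sum_j\Big(\mathrm{Opt}(V_j)+\frac{39}{h}\cdot7\rho\,\theta_jN_j\Big)\le\Big(1+\frac{30}{k}+\frac{4095\rho}{h}\Big)\mathrm{Opt}\le(1+\varepsilon)\,\mathrm{Opt}.$$
Since $k$ and $h$ depend only on $\varepsilon$, the running time is polynomial. □

## 5. Hardness of approximation

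Theorem 7(b) does not need (E1). We now show that it does need (E2), and that interval graphs cannot be replaced by chordal graphs, which include split graphs.

**Theorem 12.** *Unless $\mathcal P=\mathcal{NP}$, the problem $\mathrm{PCliq}(G,f,4)$ has no PTAS in either of the following cases:*

*(i) $G$ is an interval graph and $f$ is value-polymatroidal;*

*(ii) $G$ is a split graph and $f$ is the max-function.*

**Proof.** Maximum independent set in cubic graphs has no PTAS unless $\mathcal P=\mathcal{NP}$ [13]. Let $H$ be cubic with $p$ vertices, $m=3p/2$ edges, and independence number $\iota\ge p/4$.

(i) Number the vertices $1,\dots,p$ and the edges $p+1,\dots,p+m$. We create $4(p+m)$ intervals of four kinds:

- kind $a$: the point $\{i\}$, for each vertex $i$;
- kind $b$: three copies of $\{e\}$, for each edge $e$;
- kind $x$: the interval $[i,e]$, for each incident pair $i,e$;
- kind $z$: $m$ copies of $[1,p+m]$.

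The *profile* of a set is its multiset of kinds. For the profiles $axx$, $xxx$ and $axxx$, the *score* of a set is the sum of the left ends of its $x$-intervals, minus three times the position of its $a$-interval if present. For $bbx$, $bbb$ and $bbbx$, it is the sum of the positions of its $b$-intervals, minus three times the right end of its $x$-interval if present. All other sets have score 0.

A set is *special* if it has profile $axxx$ or $bbbx$ and non-negative score. A special *clique* therefore consists either of $\{i\}$ and the three $x$-intervals starting at $i$, or of the three copies of $\{e\}$ and an $x$-interval ending at $e$.

For each $j\in\{1,2,3\}$, give the profiles of size $j$ distinct numbers $\pi\in\{1,\dots,20\}$. Give the $j$-sets distinct ranks $\mathrm{rk}\in\{1,\dots,\nu\}$, where $\nu=|V|^3$, in order of non-decreasing score. Let $\lambda=1/100$ and $f=1-\varphi$, where $\varphi(\emptyset)=1$ and
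$$\varphi(S)=\lambda^j\Big(2-\frac{\pi(S)+\mathrm{rk}(S)/(2\nu)^j}{21}\Big)\qquad\text{for }|S|=j\in\{1,2,3\}.$$
Put $\varphi=\lambda^4$ on special sets, and $\varphi=0$ on all other sets with at least four nodes. For $|S|=j\le3$ we have $\lambda^j\le\varphi(S)\le2\lambda^j$. So $f$ is non-decreasing, and it can be evaluated in polynomial time.

We verify (P), which then also gives submodularity. For $A\ne C$ with $\varphi(A)\le\varphi(C)$ and $u\notin A\cup C$, we need
$$\varphi(C+u)-\varphi(A+u)\le\varphi(C)-\varphi(A). \tag{5}$$
If $|C|\ge4$, the left side is at most 0. Otherwise let $j=|C|\le3$, and note that $|A|\ge j$.

- If $|A|>j$, or if the profiles differ, the right side is at least $\lambda^j/42\ge2\lambda^{j+1}\ge\varphi(C+u)$.
- If the profiles agree and $j\le2$, the right side is at least $\lambda^j/(21(2\nu)^j)$. The sets $A+u$ and $C+u$ also share a profile, so the left side is at most $\lambda^{j+1}\nu/(21(2\nu)^{j+1})$, which is smaller.
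- If the profiles agree and $j=3$, then $\mathrm{rk}(A)>\mathrm{rk}(C)$. So $A+u$ is special whenever $C+u$ is, and the left side is at most 0.

This proves (5).

Consider a solution with $p+m+q$ batches, $s$ of them special. At most $4q$ batches have fewer than four nodes, so the cost is at least $p+m+q-8\lambda q-\lambda^4s\ge p+m-\lambda^4s$. Let $I$ be the set of vertices whose special clique is used. An edge inside $I$ has no special clique in the solution. Deleting one end of each such edge from $I$ leaves an independent set of size at least $s-m$.

Conversely, let $I$ be independent. Use the special cliques of the vertices in $I$. Give every edge a special clique, using an interval that starts at a vertex outside $I$. Group each remaining $\{i\}$ with the unused $x$-intervals starting at $i$, and fill these batches with the $m$ intervals of kind $z$. This gives $p+m$ batches of size four, at least $m+|I|$ of them special.

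Hence $\mathrm{Opt}=p+m-\lambda^4(m+\iota)\le10\iota$. A $(1+\varepsilon)$-approximation yields an independent set of size at least $(1-10\varepsilon/\lambda^4)\iota$.

(ii) Let the edges of $H$ form a clique of nodes of weight 2. Let the vertices of $H$ be pairwise non-adjacent nodes of weight 1, each adjacent to its three edges. Give each vertex a budget of 1 and each edge a budget of $1/2$.

A batch consisting of a vertex and its three edges costs $1/2$ less than its total budget. Every other batch costs at least its budget. So a solution with $s$ batches of the first kind costs at least $p+m/2-s/2$, and their $s$ vertices are independent.

Conversely, use such batches for a maximum independent set, make the other vertices singletons, and group the other edges in fours. This shows $\mathrm{Opt}\le p+m/2-\iota/2+2$. Thus a $(1+\varepsilon)$-approximation yields an independent set of size $(1-O(\varepsilon))\iota-4$. Since $\iota\ge p/4$ and graphs of bounded size can be solved exactly, the claim follows. □

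## 6. Conclusion

For value-monotone submodular costs, bounded clique partitioning on interval and circular arc graphs can be approximated to any fixed precision, whatever the bound $B$.

Two questions remain. First, can Theorem 7 be achieved in time $g(\varepsilon)\,n^{O(1)}$? Second, what is the best ratio for value-polymatroidal functions? We do not know whether $\alpha+2+\varepsilon$ in Theorem 6(ii) can be lowered to $\alpha+1$. On interval graphs, [5] and Theorem 6(ii) give $3+\varepsilon$, while Theorem 12 only excludes ratios very close to 1.

## References

[1] H.L. Bodlaender, K. Jansen, Restrictions of graph partition problems. Part I, Theoret. Comput. Sci. 148 (1995) 93–109.

[2] G. Finke, V. Jost, M. Queyranne, A. Sebő, Batch processing with interval graph compatibilities between tasks, Discrete Appl. Math. 156 (2008) 556–568.

[3] T. Nonner, Capacitated max-batching with interval graph compatibilities, in: Proc. SWAT 2010, LNCS 6139, Springer, 2010, pp. 176–187.

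[4] E. Bampis, A. Kononov, G. Lucarelli, I. Milis, Bounded max-colorings of graphs, in: Proc. ISAAC 2010, LNCS 6506, Springer, 2010, pp. 353–365. Also arXiv:0904.1705.

[5] D. Gijswijt, V. Jost, M. Queyranne, Clique partitioning of interval graphs with submodular costs on the cliques, RAIRO Oper. Res. 41 (2007) 275–287.

[6] J.R. Correa, N. Megow, Clique partitioning with value-monotone submodular cost, Discrete Optim. 15 (2015) 26–36.

[7] M. Haimovich, A.H.G. Rinnooy Kan, Bounds and heuristics for capacitated routing problems, Math. Oper. Res. 10 (1985) 527–542.

[8] D.S. Hochbaum, W. Maass, Approximation schemes for covering and packing problems in image processing and VLSI, J. ACM 32 (1985) 130–136.

[9] S. Sahni, Approximate algorithms for the 0/1 knapsack problem, J. ACM 22 (1975) 115–124.

[10] O.H. Ibarra, C.E. Kim, Fast approximation algorithms for the knapsack and sum of subset problems, J. ACM 22 (1975) 463–468.

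[11] I. Bárány, V.S. Grinberg, On some combinatorial questions in finite-dimensional spaces, Linear Algebra Appl. 41 (1981) 1–9.

[12] R.M. McConnell, Linear-time recognition of circular-arc graphs, Algorithmica 37 (2003) 93–147.

[13] P. Alimonti, V. Kann, Some APX-completeness results for cubic graphs, Theoret. Comput. Sci. 237 (2000) 123–134.
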